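# A necessary and sufficient condition for α-mixing of linear processes with smooth light-tailed innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_k=\sum_{j\in\mathbf Z}a_j\varepsilon_{k-j}$, where $0<\sum a_j^2<\infty$. Suppose that the i.i.d. innovations are non-Gaussian, have finite Fisher information, and satisfy a Poincaré inequality and a regularity condition on the score. We prove that $\{X_k\}$ is α-mixing if and only if its transfer function $a$ has log-integrable modulus and both $a/b$ and $\bar a/b$ belong to $H^\infty+C(\mathbf T)$, where $b$ is the outer function with $|b|=|a|$. This is a non-Gaussian counterpart of the Helson–Sarason theorem. For the same innovations, every linear random field with a continuous zero-free transfer function is $\rho^*$-mixing. Among innovations with finite variance, finite Fisher information and an exponential moment are necessary for these conclusions. An application to the $L_1$-norm kernel estimator of the conditional median is given.

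*AMS 2020 subject classification:* primary 60G10; secondary 60G60, 62G08, 62M10

*Keywords:* α-mixing; Conditional median; Helson–Sarason theorem; Linear processes; Maximal correlation

## 1. Introduction

The α-mixing condition of Rosenblatt [19] is a standard assumption in nonparametric estimation for time series, largely because it passes to all measurable functions of finitely many observations. It is, however, hard to check. For this reason Lin and Li [15] studied the kernel estimator of the conditional median under association, where only covariances have to be controlled. They compared the two kinds of dependence on the one-sided version of the linear process

$$X_k=\sum_{j\in\mathbf Z}a_j\varepsilon_{k-j},\qquad 0<\sum_ja_j^2<\infty. \tag{1.1}$$

Here the $a_j$ are real and the $\varepsilon_k$ are i.i.d. with mean zero and variance one. The process is associated whenever $a_j\ge0$. We ask for which coefficients it is α-mixing, and whether this can be decided from the covariances.

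**Definition.** For σ-fields $\mathcal F,\mathcal G$, put

$$\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,B\in\mathcal G}|P(A\cap B)-P(A)P(B)|,\qquad \rho(\mathcal F,\mathcal G)=\sup_{f\in L^2(\mathcal F),\,g\in L^2(\mathcal G)}|\mathrm{Corr}(f,g)|.$$

Let $\alpha(n)$ and $\rho(n)$ be these coefficients for $\sigma(X_k,k\le0)$ and $\sigma(X_k,k\ge n)$. Let $\rho^*(n)$ be the supremum of $\rho(\sigma(X_k,k\in S),\sigma(X_k,k\in T))$ over all index sets $S,T$ at distance at least $n$. The process is α-, ρ- or $\rho^*$-mixing if the corresponding coefficient tends to zero. One has $4\alpha(n)\le\rho(n)\le\rho^*(n)$.

Write $a(z)=\sum a_jz^j$ on the unit circle $\mathbf T$, so that the spectral density is proportional to $|a|^2$. If $\log|a|$ is integrable, let $b$ be the outer function with $|b|=|a|$ and $b(0)>0$. Let $\mathcal B=H^\infty+C(\mathbf T)$.

For Gaussian innovations the answer is classical. Kolmogorov and Rozanov [13] reduced mixing to linear correlations, and Helson and Sarason [10] showed that it holds if and only if

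$$\log|a|\in L^1\quad\text{and}\quad \bar b/b\in\mathcal B. \tag{1.2}$$

A continuous positive spectral density even gives $\rho^*$-mixing; see Rosenblatt [20] and Bradley [4].

For non-Gaussian innovations, sufficient conditions were given by Chanda [5], Gorodetskii [7], Withers [23] and Pham and Tran [18]. Their conditions on the coefficients all imply $\sum|j|a_j^2<\infty$. We refer to Doukhan [6] for two-sided filters and fields, and to Heinrichs [8] for a recent criterion based on physical dependence. The example of Andrews [1] shows that some assumption on the innovations is needed. To our knowledge, no criterion covering all square summable filters has been given for a non-Gaussian innovation density.

We obtain such a criterion for smooth light-tailed innovations (Conditions A1 and A2 below). If they are not Gaussian, then (1.1) is α-mixing if and only if

$$\log|a|\in L^1,\qquad a/b\in\mathcal B\quad\text{and}\quad\bar a/b\in\mathcal B. \tag{1.3}$$

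The product of the two functions in (1.3) is the function in (1.2). For minimum phase filters, $a=\pm b$, the two criteria agree, so the covariances decide mixing. In general the phase of $a$ matters as well.

The usual tools do not reach this result. Total variation estimates prove absolute regularity, which can fail under (1.3). Hermite expansions are special to the normal law. We use instead the covariance representation of Helffer and Sjöstrand [9], and compare the operators in it with one operator that acts identically on all components of a gradient. That operator preserves linear constraints on the gradient, so nonlinear dependence is controlled by the geometry of subspaces of $\ell^2$. For necessity we use the failure of Stein's identity for a non-Gaussian law.

Section 2 states the assumptions and results. Section 3 contains the lemmas, and Section 4 the proofs of the theorems. The letter $C$ stands for positive constants whose values are immaterial.

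## 2. Assumptions and main results

We use the following conditions on $\varepsilon=\varepsilon_0$.

**A1.** (i) $\varepsilon$ has a density $p$ that is absolutely continuous on $\mathbf R$. The set $I=\{p>0\}$ is an interval, and the score $\psi=-p'/p$ satisfies $J:=E\psi^2(\varepsilon)<\infty$.

(ii) There is a constant $C_P$ such that $\mathrm{Var}\,w(\varepsilon)\le C_PEw'(\varepsilon)^2$ for all Lipschitz $w$.

**A2.** Almost everywhere on $I$, $\psi=\psi_0+\psi_1$, where $\psi_1$ is bounded, $\psi_0$ is locally Lipschitz, and $|\psi_0'|\le\gamma\psi_0^2+K$ for some $0\le\gamma<1$ and $K<\infty$.

**Remark 1** (Discussion of conditions). The Poincaré inequality A1(ii) holds for every log-concave law. It implies an exponential moment, and it extends to product measures with the same constant [3, Chapter 4]. Condition A2 is used only through Lemma 1. It holds if $\psi$ is bounded or Lipschitz.

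**Example 1.** After standardization, A1 and A2 hold for the Laplace and logistic laws, finite normal mixtures, and densities proportional to $e^{-|x|^q}$ with $q\ge1$. They hold for gamma and beta laws whose shape parameters exceed 2, which is exactly the range where $J<\infty$.

For $u\in L^\infty(\mathbf T)$, put $\Delta_m(u)=\inf_{h\in H^\infty}\|z^mu-h\|_\infty$.

**Theorem 1.** *Suppose that A1 and A2 hold and that $\varepsilon$ is not Gaussian. For the process (1.1), α-mixing, ρ-mixing and (1.3) are equivalent. Whenever $\log|a|\in L^1$,*

$$\rho(2m+1)\le M^2\{\Delta_m(a/b)+\Delta_m(\bar a/b)\},\qquad m\ge0, \tag{2.1}$$

*where $M$ depends only on the law of $\varepsilon$. If $|a|$ is essentially bounded above and away from zero, then (1.3) holds if and only if $a$ has vanishing mean oscillation (VMO).*

**Example 2.** Let $a_j=2/(\pi j)$ for odd $j$ and $a_j=0$ for even $j$. Then $a(e^{it})=i\,\mathrm{sign}\,t$ for $|t|<\pi$, so the $X_k$ are uncorrelated. With Gaussian innovations they are independent. With any other innovations satisfying A1 and A2 they are not α-mixing, because a function with a jump is not in VMO.

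In the next theorem, $j$ and $k$ in (1.1) range over $\mathbf Z^s$, $s\ge1$. Then $a$ is a function on $\mathbf T^s$, and distances are taken in the maximum norm.

**Theorem 2.** *Suppose that A1 and A2 hold.*

(i) *$\rho^*(1)<1$ if and only if $m_0\le|a|\le m_1$ a.e. for some constants $0<m_0\le m_1<\infty$.*

(ii) *Assume these bounds. If $a$ is a.e. equal to a continuous function, the field is $\rho^*$-mixing, and*

$$\rho^*(2m+1)\le 2M^2m_0^{-1}\|a-a^{(m)}\|_\infty \tag{2.2}$$

*for every trigonometric polynomial $a^{(m)}$ with real coefficients and degree at most $m$ in each variable. If $\varepsilon$ is not Gaussian, this continuity is also necessary for $\rho^*$-mixing.*

**Remark 2.** If $a_j\ge0$, then $\sum_k\mathrm{Cov}(X_0,X_k)=(\sum_ja_j)^2$. Under A1 and A2, such an associated process is therefore $\rho^*$-mixing as soon as its covariances are summable and its spectral density has no zero. No rate of decay is needed.

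**Example 3.** For $a(z)=1+\sum_{m\ge1}3^{-m}z^{10^m}$, (2.2) gives $\rho^*(n)=O(n^{-\log3/\log10})$. Here $\sum ja_j^2=\infty$. The results of [5,7,18,23] do not apply, and even the Gaussian process is not absolutely regular [12, Chapter IV].

We return to $s=1$ and ask how far the assumptions on $\varepsilon$ can be weakened. Let $\mathcal A$ be the Banach space of functions that are continuous on the closed unit disc, analytic inside, and have real Taylor coefficients. Put $\mathcal U=\{a\in\mathcal A:\|a-1\|_\infty<1\}$. Every $a\in\mathcal U$ is minimum phase, has no zero, and satisfies (1.3).

**Theorem 3.** (i) *Suppose that A1 holds and $a=\pm b$. Put $r(n)=\Delta_{n-1}(\bar b/b)$. Whenever $r(n)<1$,*

$$r(n)\le\rho(n)\le(C_PJ)^{1/2}\frac{r(n)}{\sqrt{1-r(n)^2}}. \tag{2.3}$$

*The process is α-mixing if and only if (1.2) holds.*

(ii) *Assume only $E\varepsilon=0$ and $E\varepsilon^2=1$. If (1.1) is α-mixing for every $a\in\mathcal U$, then $\varepsilon$ has an absolutely continuous density with finite Fisher information, and $Ee^{t|\varepsilon|}<\infty$ for some $t>0$.*

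**Remark 3.** For log-concave innovations, the Gaussian criterion (1.2) is thus valid for all minimum phase filters exactly when the Fisher information is finite. For general laws, a gap remains between A1–A2 and the necessary conditions in Theorem 3(ii).

Finally, we consider the estimator studied in [15]. Let

$$Z_i=(X_i,\dots,X_{i-d+1}),\qquad Y_i=g(X_{i-q},\dots,X_{i+q},e_i),$$

where $g$ is any real Borel function and $\{e_i\}$ is i.i.d. and independent of $\{\varepsilon_i\}$. Let $f$ be the density of $Z_0$, which is continuous under A1. Let $F(y|x)$ be the conditional distribution function of $Y_0$ given $Z_0=x$, and put $\theta=\inf\{y:F(y|x_0)\ge\frac12\}$. The $L_1$-norm kernel estimator $\theta_n$ is the lower sample median of the $Y_i$, $1\le i\le n$, for which $\|Z_i-x_0\|\le h_n$. It is defined as zero if there are no such observations.

**Theorem 4.** *Suppose that A1 and A2 hold, $a$ is continuous and has no zero on $\mathbf T$, and $f(x_0)>0$. Suppose that $F(\cdot|x_0)$ has a derivative $f(\theta|x_0)>0$ at $\theta$, and that $|F(y|x)-F(y|x_0)|\le C\|x-x_0\|$ for $(x,y)$ near $(x_0,\theta)$. If $nh_n^d\to\infty$ and $nh_n^{d+2}\to0$, then*

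$$(nh_n^d)^{1/2}(\theta_n-\theta)\xrightarrow{d}N\Big(0,\frac1{4v_df(x_0)f^2(\theta|x_0)}\Big),$$

*where $v_d$ is the volume of the unit ball.*

**Remark 4.** For this model, Theorem 4 needs neither association, nor moments of $Y_i$, nor the tradeoff between bandwidth and covariance decay in [15, Remark 5]. Wu and Mielniczuk [24] treated kernel density estimators for causal summable filters by martingale methods. The filter here need not be causal or summable.

## 3. Some useful lemmas

In Lemmas 1 and 2, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(p)$ or its tensor powers. Let $\mathcal W$ be the space of locally absolutely continuous $w$ on $I$ with $w,w'\in L^2(p)$. Let $\partial w=w'$, a closed operator with domain $\mathcal W$.

The first lemma uses an integration by parts familiar from hypocoercivity [22].

**Lemma 1.** *Under A1 and A2, the adjoint $\partial^*$ has domain $\mathcal W$, and for some $M\ge1$,*

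$$M^{-1}(\|w\|^2+\|w'\|^2)\le\|\partial^*w\|^2\le M(\|w\|^2+\|w'\|^2),\qquad w\in\mathcal W. \tag{3.1}$$

**Proof.** First let $w\in C_c^\infty(I)$, so that $\partial^*w=\psi w-w'$. Integrating $(\psi_0w^2)'p$ by parts gives

$$\langle\psi w,\psi_0w\rangle=\langle\psi_0'w,w\rangle+2\langle\psi_0w,w'\rangle.$$

Substituting $w'=\psi w-\partial^*w$ and rearranging, we also have

$$\langle\psi w,\psi_0w\rangle=-\langle\psi_0'w,w\rangle+2\langle\psi_0w,\partial^*w\rangle.$$

Hence, both for $g=w'$ and for $g=\partial^*w$, A2 yields

$$(1-\gamma)\|\psi_0w\|^2\le K\|w\|^2+\|\psi_0w\|(\|\psi_1\|_\infty\|w\|+2\|g\|).$$

It follows that $\|\psi w\|\le C(\|w\|+\|g\|)$. As $w'+\partial^*w=\psi w$, the norms $\|w\|+\|w'\|$ and $\|w\|+\|\partial^*w\|$ are equivalent. If $W$ is a primitive of $w$, A1(ii) gives

$$\|w\|^2=\langle W-EW(\varepsilon),\partial^*w\rangle\le C_P^{1/2}\|w\|\,\|\partial^*w\|.$$

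This proves (3.1) on $C_c^\infty(I)$.

On $I$, the function $p$ is positive and $p'$ is locally square integrable. By the definition of a weak derivative, $\partial$ is therefore the adjoint of the operator $w\mapsto-(pw)'/p$ on $C_c^\infty(I)$. So $\partial^*$ is the closure of that operator, and it remains to show that $C_c^\infty(I)$ is dense in $\mathcal W$.

Bounded functions are dense by truncation. Put $\chi_n=\min\{1,(np-1)^+\}$. Since $p'\in L^1$, $p$ vanishes at infinity, and $\chi_n$ has compact support in $I$. Also $\chi_n\to1$ on $I$, and $|\chi_n'|\le2|\psi|1_{\{p<2/n\}}$, so $\|\chi_n'\|\to0$. Thus $w\chi_n\to w$ in $\mathcal W$ for bounded $w\in\mathcal W$. Mollification completes the proof. □

Put $L=\partial^*\partial$. On $L^2(p^{\otimes N})$, let $L_k$ and $\partial_k$ act on the $k$th variable, and set

$$\mathbf L=\sum_{k=1}^NL_k,\qquad Q=(1+\mathbf L)^{-1/2}.$$

The operator $Q$ acts on vector fields component by component. Inequality (3.3) below is of Lions–Nečas type. What matters here is that its constants do not depend on $N$.

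**Lemma 2.** *Under A1 and A2, for bounded smooth $f,g$ on $\mathbf R^N$ with bounded gradients,*

$$|\mathrm{Cov}(f,g)|\le M\sum_k\|Q\partial_kf\|\,\|Q\partial_kg\|, \tag{3.2}$$

$$M^{-1}\|Q\nabla f\|^2\le\mathrm{Var}f\le M\|Q\nabla f\|^2. \tag{3.3}$$

**Proof.** Let $D=\partial\partial^*$, and let $A_k=D_k+\sum_{j\ne k}L_j$. Lemma 1 says that $M^{-1}(1+L)\le D\le M(1+L)$ as closed forms with a common domain. Thus, for every $t\ge0$,

$$M^{-1}(1+L+t)^{-1}\le(D+t)^{-1}\le M(1+L+t)^{-1}.$$

The operator $\sum_{j\ne k}L_j$ acts on the other tensor factors. Applying the spectral theorem to it gives

$$M^{-1}Q^2\le A_k^{-1}\le MQ^2. \tag{3.4}$$

The polar decomposition of $\partial$ shows that $\partial e^{-tL}=e^{-tD}\partial$ on $\mathcal W$. Hence $\partial_ke^{-t\mathbf L}g=e^{-tA_k}\partial_kg$. The kernel of $\mathbf L$ consists of the constants, so $e^{-t\mathbf L}g\to Eg$ in $L^2$. We obtain the Helffer–Sjöstrand formula

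$$\mathrm{Cov}(f,g)=\int_0^\infty\sum_k\langle\partial_kf,\partial_ke^{-t\mathbf L}g\rangle\,dt=\sum_k\langle\partial_kf,A_k^{-1}\partial_kg\rangle.$$

Now (3.2) and (3.3) follow from (3.4) and the Cauchy–Schwarz inequality. □

Let the innovations be indexed by a countable set, and let $\{\delta_k\}$ be the standard basis of the real space $\ell^2$, whose norm we write as $|\cdot|$. For closed subspaces $\mathcal E,\mathcal F$ and a set of indices $\Lambda$, put

$$\lambda(\mathcal E,\Lambda)=\sup_{v\in\mathcal E,\,|v|\le1}|v1_\Lambda|,\qquad r(\mathcal E,\mathcal F)=\sup_{u\in\mathcal E,\,v\in\mathcal F,\ |u|,|v|\le1}u\cdot v.$$

We write $\alpha(\mathcal E,\mathcal F)$ and $\rho(\mathcal E,\mathcal F)$ for the coefficients of the σ-fields generated by the variables $v\cdot\varepsilon=\sum v_k\varepsilon_k$, with $v\in\mathcal E$ and $v\in\mathcal F$ respectively.

The next lemma is the main step.

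**Lemma 3.** *Under A1 and A2, for all $\mathcal E,\mathcal F$ and $\Lambda$,*

$$\rho(\mathcal E,\mathcal F)\le M^2\{\lambda(\mathcal E,\Lambda^c)+\lambda(\mathcal F,\Lambda)\}, \tag{3.5}$$

$$1-\rho(\mathcal E,\mathcal F)\ge M^{-2}\{1-r(\mathcal E,\mathcal F)\}. \tag{3.6}$$

For the normal law one can take $M=1$, and (3.6) is the theorem of Kolmogorov and Rozanov. For strongly log-concave laws with Lipschitz score, related dimension-free bounds were proved for the Gibbs sampler by Ascolani, Lavenant and Zanella [2].

**Proof.** Variables $\phi(u_1\cdot\varepsilon,\dots,u_m\cdot\varepsilon)$, with $\phi\in C_c^\infty$ and orthonormal $u_i\in\mathcal E$, are dense in the $L^2$ space generated by $\mathcal E$. The same holds for $\mathcal F$. So we may assume that both subspaces are finite-dimensional. If the basis vectors are truncated to increasing finite index sets, these variables converge in $L^2$, and the quantities $\lambda$ and $r$ converge too. It therefore suffices to treat $\mathcal E,\mathcal F\subset\mathbf R^N$ and functions $f,g$ of this form with unit variances.

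The field $\nabla f$ takes its values in $\mathcal E$. Since $Q$ commutes with every constant matrix, in particular with the projection onto $\mathcal E^\perp$, the field $U=Q\nabla f$ also takes its values in $\mathcal E$. Likewise $V=Q\nabla g$ takes its values in $\mathcal F$. By (3.3), $\|U\|^2$ and $\|V\|^2$ lie in $[M^{-1},M]$.

Splitting the sum in (3.2) over $\Lambda^c$ and $\Lambda$, we get

$$|\mathrm{Cov}(f,g)|\le M(\|1_{\Lambda^c}U\|\|V\|+\|U\|\|1_\Lambda V\|)\le M\{\lambda(\mathcal E,\Lambda^c)+\lambda(\mathcal F,\Lambda)\}\|U\|\|V\|.$$

This proves (3.5). Applying (3.3) to $f-g$, with $r=r(\mathcal E,\mathcal F)$, gives

$$2-2\,\mathrm{Cov}(f,g)\ge M^{-1}\|U-V\|^2\ge M^{-1}(1-r)(\|U\|^2+\|V\|^2)\ge2M^{-2}(1-r).$$

This proves (3.6). □

The following converse is false for the normal law.

**Lemma 4.** *Suppose that A1(ii) holds and $\varepsilon$ is not Gaussian. There is a constant $C$, depending only on its law, such that*

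$$\lambda(\mathcal E,\Lambda)\le C\Big\{\alpha(\mathcal E,\mathcal F)^{1/4}+\sup_{k\in\Lambda}\mathrm{dist}(\delta_k,\mathcal F)\Big\}. \tag{3.7}$$

**Proof.** The characteristic function of $\varepsilon$ does not solve $\varphi'(t)=-t\varphi(t)$. Hence some function $h_0(x)$, equal to $\cos tx$ or $\sin tx$, satisfies $E\varepsilon h_0(\varepsilon)\ne Eh_0'(\varepsilon)$. Put $h(x)=h_0(x)-xEh_0'(\varepsilon)$. Then $h'$ and $h''$ are bounded, and

$$Eh'(\varepsilon)=0,\qquad c_h:=E\varepsilon h(\varepsilon)\ne0.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal F$, let $\hat\varepsilon_k=(\Pi\delta_k)\cdot\varepsilon$, and let $\eta\le1$ be the supremum in (3.7). For a unit vector $u$ with finite support in $\Lambda$, define

$$S=\sum_ku_kh(\varepsilon_k),\qquad\hat S=\sum_ku_kh(\hat\varepsilon_k).$$

Then

$$\nabla(\hat S-S)=\Pi\sum_ku_k\{h'(\hat\varepsilon_k)-h'(\varepsilon_k)\}\delta_k+\sum_ku_kh'(\varepsilon_k)(\Pi\delta_k-\delta_k).$$

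Since $E(\hat\varepsilon_k-\varepsilon_k)^2\le\eta^2$, the first term has mean square norm at most $\|h''\|_\infty^2\eta^2$. The variables $h'(\varepsilon_k)$ are independent and centered, so the second has mean square norm at most $\|h'\|_\infty^2\eta^2$. The product Poincaré inequality, extended to infinitely many variables by truncation, gives

$$\mathrm{Var}(\hat S-S)\le C\eta^2.$$

In particular, $\mathrm{Var}\,\hat S\le C$.

For a unit vector $v\in\mathcal E$, we have $\mathrm{Cov}(v\cdot\varepsilon,S)=c_h\,u\cdot v$ and $E(v\cdot\varepsilon)^4\le C$. Davydov's inequality [6, Section 1.2] gives

$$|\mathrm{Cov}(v\cdot\varepsilon,\hat S)|\le C\alpha(\mathcal E,\mathcal F)^{1/4}\|v\cdot\varepsilon\|_4(\mathrm{Var}\,\hat S)^{1/2}.$$

Thus $|c_h\,u\cdot v|\le C\{\alpha(\mathcal E,\mathcal F)^{1/4}+\eta\}$. Take the supremum over $u$ and $v$. □

The last lemma is standard in the theory of interlaced mixing; see [4] and its references.

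**Lemma 5.** *Let $U_1,\dots,U_m$ be centered and square integrable. Suppose that the correlation between the sums over any two complementary subsets is at most $r<1$ in absolute value. Then, with $\kappa=(1+r)/(1-r)$,*

$$\kappa^{-1}\sum_jEU_j^2\le E\Big(\sum_jU_j\Big)^2\le\kappa\sum_jEU_j^2.$$

**Proof.** For complementary sums $S,S'$, both $E(S+S')^2$ and $E(S-S')^2$ lie between $(1-r)(ES^2+ES'^2)$ and $(1+r)(ES^2+ES'^2)$. The average of $E(S-S')^2$ over all subsets is $\sum EU_j^2$. □

## 4. Proofs of the theorems

**Proof of Theorem 1.** We use the following classical facts [17,21].

- Nehari's theorem says that $\Delta_m(u)$ is the norm of $h\mapsto P_-(z^muh)$ on $H^2$, where $P_-$ projects onto the negative powers of $z$.
- The space $\mathcal B$ is an algebra, equal to the closure of $\bigcup_mz^{-m}H^\infty$. Thus $u\in\mathcal B$ if and only if $\Delta_m(u)\to0$.
- A bounded function $u$ is in VMO if and only if $u,\bar u\in\mathcal B$.

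If $\log|a|\notin L^1$, the Szegő–Kolmogorov theorem shows that every $X_n$ is measurable with respect to $\sigma(X_k,k\le0)$. The process is then not α-mixing. We may therefore assume $\log|a|\in L^1$.

Identify $\delta_k$ with $z^k$. The coefficient vector of $X_k$ is then $z^k\bar a$. By Beurling's theorem, the closed spans corresponding to $\{X_k,k\le0\}$ and $\{X_k,k\ge n\}$ are

$$\mathcal E=\{\bar v:v\in(a/b)H^2\},\qquad\mathcal F_n=z^n(\bar a/b)H^2.$$

Here we take functions with real Fourier coefficients. This does not change the operator norms involved, since $a$ and $b$ have real coefficients. Nehari's theorem gives

$$\lambda(\mathcal E,(m,\infty))=\Delta_m(a/b),\qquad\lambda(\mathcal F_n,(-\infty,m])=\Delta_{n-m-1}(\bar a/b). \tag{4.1}$$

Now (3.5), with $n=2m+1$ and $\Lambda=(-\infty,m]$, proves (2.1). So (1.3) implies ρ-mixing, which implies α-mixing.

Conversely, suppose that $\alpha(n)\to0$, and put $u=\bar a/b$. As $|u|=1$, for $k>2n$ we have

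$$\mathrm{dist}(\delta_k,\mathcal F_n)=\|P_-(z^{k-n}\bar u)\|_2\le\|P_-(z^n\bar u)\|_2\to0.$$

Lemma 4 with $\Lambda=(2n,\infty)$, together with (4.1), gives $\Delta_{2n}(a/b)\to0$. Thus $a/b\in\mathcal B$. Reversing time replaces $a$ by $\bar a$ and changes neither $b$ nor $\alpha(n)$. Hence $\bar a/b\in\mathcal B$ as well.

Finally, if $|a|$ is bounded above and away from zero, then $b,1/b\in H^\infty$. In that case (1.3) says that $a,\bar a\in\mathcal B$, that is, $a\in\mathrm{VMO}$. □

**Proof of Theorem 2.** Let $A$ map a finitely supported sequence $c$ to the coefficient vector of $\sum c_kX_k$. It is the convolution operator with symbol $\bar a$. Let $\mathcal E_S$ be the closed span of $\{A\delta_k,k\in S\}$.

(i) Suppose that $m_0\le|a|\le m_1$. If $c,c'$ have disjoint supports and $|Ac|=|Ac'|=1$, then

$$|Ac-Ac'|^2\ge m_0^2(|c|^2+|c'|^2)\ge2m_0^2/m_1^2.$$

So $r(\mathcal E_S,\mathcal E_T)\le1-m_0^2/m_1^2$ for disjoint $S,T$, and (3.6) gives $\rho^*(1)<1$.

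Conversely, if $\rho^*(1)<1$, Lemma 5 shows that $|Ac|/|c|$ is bounded above and away from zero. The same is then true of $|a|$ almost everywhere.

(ii) Let $\mathrm{dist}(S,T)\ge2m+1$, and let $\Lambda$ be the $m$-neighborhood of $S$. The convolution operator corresponding to $a^{(m)}$ maps $\ell^2(S)$ into $\ell^2(\Lambda)$ and $\ell^2(T)$ into $\ell^2(\Lambda^c)$. Therefore both $\lambda(\mathcal E_S,\Lambda^c)$ and $\lambda(\mathcal E_T,\Lambda)$ are at most $\|a-a^{(m)}\|_\infty/m_0$. Thus (3.5) gives (2.2). For continuous $a$, Fejér's theorem then gives $\rho^*(n)\to0$.

Now let $\varepsilon$ be non-Gaussian and $\rho^*(n)\to0$. Since $A$ is invertible,

$$\eta_n:=\mathrm{dist}(\delta_0,\mathcal E_{[-n,n]^s})\to0.$$

If $\mathrm{dist}(S,\Lambda)\ge2n$, apply Lemma 4 to $\mathcal E_S$ and $\mathcal E_T$, where $T$ is the $n$-neighborhood of $\Lambda$. Uniformly in such $S$ and $\Lambda$, we obtain

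$$\|1_\Lambda A1_S\|\le\tau_n:=Cm_1\{\rho^*(n)^{1/4}+\eta_n\}\to0. \tag{4.2}$$

That (4.2) forces continuity of the symbol is a special case of a result of Lange and Rabinovich [14]. We give a direct proof. Let $\Pi_i$ be the coordinate projection onto the cube $(l+2n)i+[1,l]^s$, $i\in\mathbf Z^s$, and let $\Pi=\sum_i\Pi_i$. If a random set $G$ contains each $i$ independently with probability $\frac12$, then

$$\Pi A\Pi-\sum_i\Pi_iA\Pi_i=4E\Big[\Big(\sum_{i\in G}\Pi_i\Big)A\Big(\sum_{j\notin G}\Pi_j\Big)\Big].$$

By (4.2), this operator has norm at most $4\tau_n$.

Average over the $(l+2n)^s$ translates of the pattern of cubes. The average of $\sum_i\Pi_iA\Pi_i$ is a convolution $A'$ with a finitely supported kernel. The average of $|(1-\Pi)c|^2$ is $\omega|c|^2$, where $\omega=1-(l/(l+2n))^s$. Writing $A-\Pi A\Pi=(1-\Pi)A+\Pi A(1-\Pi)$, we find

$$\|A-A'\|\le4\tau_n+2m_1\omega^{1/2}.$$

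The right side is arbitrarily small if first $n$ and then $l$ are chosen large. Hence $a$ is an $L^\infty$ limit of trigonometric polynomials. □

**Proof of Theorem 3.** (i) Here $\mathcal E=\ell^2((-\infty,0])$, and $r(n)=r(\mathcal E,\mathcal F_n)$ by (4.1). This gives the lower bound in (2.3).

For the upper bound, reduce to finitely many variables as in Lemma 3. Split vectors as $v=(v_-,v_+)$ according to $k\le0$ or $k>0$. A subspace $\mathcal F$ with $r(\mathcal E,\mathcal F)=r<1$ satisfies $v_-=Bv_+$ for some matrix $B$ with $\|B\|\le r/\sqrt{1-r^2}$. So it suffices to consider centered variables

$$g=\phi(\varepsilon_++B^{\mathsf T}\varepsilon_-),$$

where $\phi$ is smooth and bounded, with bounded gradient.

Put $\Phi(x)=E\phi(\varepsilon_++x)$. Then $\partial_k\Phi(x)=E[\phi(\varepsilon_++x)\psi(\varepsilon_k)]$. The variables $\psi(\varepsilon_k)$ are orthogonal, so Bessel's inequality gives $|\nabla\Phi(x)|^2\le JE\phi^2(\varepsilon_++x)$. By the Poincaré inequality,

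$$\mathrm{Var}\,E(g|\varepsilon_-)=\mathrm{Var}\,\Phi(B^{\mathsf T}\varepsilon_-)\le C_PJ\|B\|^2Eg^2.$$

This proves (2.3), so (1.2) implies α-mixing. Conversely, Davydov's inequality for linear forms gives $r(n)\le C\alpha(n)^{1/4}$.

(ii) For two random sequences, $4\alpha$ is the supremum of the covariances of continuous cylinder functions bounded by one. Thus α is lower semicontinuous under convergence of finite-dimensional distributions. Also, a normal pair with correlation $\varrho$ has $\alpha\ge(2\pi)^{-1}\arcsin|\varrho|$. Hence $\alpha\le\frac1{12}$ forces $|\varrho|\le\frac12$.

The relatively closed sets $\{a\in\mathcal U:\alpha(n)\le\frac1{12}\}$, $n\ge1$, cover $\mathcal U$. By Baire's theorem, one of them has an interior point. So there are $n$, a polynomial $a^\circ\in\mathcal U$ and $\delta>0$ such that this set contains $a^\circ(1+c)$ for every $c\in\mathcal A$ with $\|c\|_\infty\le\delta$.

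Let $c$ now be a trigonometric polynomial with real coefficients and $\|c\|_\infty\le\delta$. Take $a=a^\circ(1+z^{2N}c)$ with $N$ large. The past of the process determines $\varepsilon_{k-N}$ for $k\le N$. Applying the summable causal filter $1/a^\circ$ to the process at time $N+k$ gives

$$\varepsilon_{N+k}+\sum_jc_j\varepsilon_{k-j-N}.$$

For fixed $k$, as $N\to\infty$, this variable is within $o(1)$ in $L^2$ of a function of $\{X_j,j\ge n\}$. Lower semicontinuity yields

$$\alpha(\sigma(\xi),\sigma(\varepsilon+c*\xi))\le\tfrac1{12}, \tag{4.3}$$

where $\xi=\{\xi_k\}$ is an independent copy of the sequence $\varepsilon=\{\varepsilon_k\}$. By taking Fejér means, (4.3) extends to every continuous $c$ with real coefficients and $\|c\|_\infty\le\delta$. We make two choices of $c$.

First, take $c=\delta m^{-1}\sum_{j=0}^{m-1}z^j$ and $R=c*\xi$. Then $ER_k^2=\delta^2/m$, and $U_m=m^{-1/2}\sum_{k=1}^mR_k$ converges in law to $N(0,2\delta^2/3)$. For $\phi\in C_c^\infty(\mathbf R)$, Taylor's formula gives

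$$V_m:=\frac1{\sqrt m}\sum_{k=1}^m\{\phi(\varepsilon_k+R_k)-E\phi(\varepsilon_0)\}=\frac1{\sqrt m}\sum_{k=1}^m\{\phi(\varepsilon_k)-E\phi(\varepsilon_0)\}+U_mE\phi'(\varepsilon_0)+o_p(1).$$

Indeed, both $m^{-1/2}\sum R_k^2$ and $m^{-1/2}\sum\{\phi'(\varepsilon_k)-E\phi'(\varepsilon_0)\}R_k$ are $O_p(m^{-1/2})$. The two main terms are independent. By (4.3), the normal limit of $(U_m,V_m)$ has correlation at most $\frac12$ in absolute value. Therefore

$$\{E\phi'(\varepsilon_0)\}^2\le(2\delta^2)^{-1}E\phi^2(\varepsilon_0).$$

A bound of this form for all test functions is equivalent to the existence of an absolutely continuous density with finite Fisher information [11, Section 4.4].

Second, take $c(e^{it})=\delta e^{im\sin t}$. Its Fourier coefficients are real, and uniformly $O(m^{-1/3})$ by van der Corput's lemma. Applying the filter $\bar c/\delta^2$ to $\varepsilon+c*\xi$ gives $\xi+\delta^{-2}\bar c*\varepsilon$. By Lindeberg's theorem, this converges in finite-dimensional distributions, jointly with $\xi$, to $\xi+G/\delta$. Here $G$ is an i.i.d. standard normal sequence independent of $\xi$. So (4.3) holds with $\xi+G/\delta$ in place of $\varepsilon+c*\xi$.

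For bounded $w$, the central limit theorem for the i.i.d. pairs $(w(\xi_k),w(\xi_k+G_k/\delta))$ now shows that their correlation is at most $\frac12$ in absolute value. Hence

$$\mathrm{Var}\,w(\xi_0)\le\tfrac43E\{w(\xi_0+G_0/\delta)-w(\xi_0)\}^2.$$

Choose $t>0$ with $\frac43E(e^{t|G_0|/\delta}-1)^2\le\frac18$, and let $w(x)=e^{t\min(|x|,l)}$. Since $|w(x+y)-w(x)|\le w(x)(e^{t|y|}-1)$, the variable $W=w(\xi_0)$ satisfies $\mathrm{Var}\,W\le\frac18EW^2$. Equivalently, $\mathrm{Var}\,W\le\frac17(EW)^2$. Chebyshev's inequality gives $P(W\le EW/2)\le\frac47$, whereas $P(|\xi_0|\le2)\ge\frac34$. Thus $EW\le2e^{2t}$. Letting $l\to\infty$ completes the proof. □

**Proof of Theorem 4.** The maximal correlation of two independent pairs of σ-fields, taken together, is the larger of the two maximal correlations [4, Section 5]. By Theorem 2, $\{Z_i,Y_i\}$ is therefore $\rho^*$-mixing. Denote its coefficients by $\tilde\rho(m)$.

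Any finitely many distinct $X_k$ are linearly independent, so their coefficient matrix has a nonsingular maximal minor. As $p$ is bounded and continuous, conditioning on the remaining innovations shows that they have a bounded continuous joint density.

Fix $t\in\mathbf R$, and put

$$y_n=\theta+t(nh_n^d)^{-1/2},\qquad K_i=1_{\{\|Z_i-x_0\|\le h_n\}},\qquad\zeta_i=K_i(1_{\{Y_i\le y_n\}}-\tfrac12).$$

When $\sum_{i=1}^nK_i>0$, we have $\theta_n\le y_n$ if and only if $\sum_{i=1}^n\zeta_i\ge0$. Let $\pi_n=EK_0\sim v_df(x_0)h_n^d$. Since $h_n=o((nh_n^d)^{-1/2})$,

$$E\zeta_0=\pi_n(nh_n^d)^{-1/2}\{tf(\theta|x_0)+o(1)\},\qquad\mathrm{Var}\,\zeta_0\sim\pi_n/4. \tag{4.4}$$

For fixed $k\ge1$, the event $K_0K_k=1$ confines at least $d+1$ distinct $X_j$ to intervals of length $2h_n$. Hence

$$\mathrm{Cov}(\zeta_0,\zeta_k)=O(h_n^{d+1})=o(\pi_n). \tag{4.5}$$

Split any finite set $S$ into residue classes modulo a fixed $m$ with $\tilde\rho(m)<1$. Lemma 5 gives

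$$\mathrm{Var}\sum_{i\in S}\zeta_i\le C|S|\pi_n. \tag{4.6}$$

The same bound holds for the $K_i$, so $P(\sum_{i=1}^nK_i=0)\to0$.

Next, divide $\{1,\dots,n\}$ into blocks of length $l$ separated by gaps of length $m$. By (4.4) and (4.5), each block sum has variance $(1+o(1))l\pi_n/4$. Lemma 5 applies to the centered block sums with $r=\tilde\rho(m)$. By (4.6), the remaining terms have variance at most $C(nm/l+l+m)\pi_n$. Letting $n$, then $l$, then $m$ tend to infinity, we obtain

$$\sigma_n^2:=\mathrm{Var}\sum_{i=1}^n\zeta_i\sim n\pi_n/4.$$

Peligrad [16, Theorem 2.1] proved that a centered triangular array satisfying Lindeberg's condition obeys the central limit theorem under three further conditions. Its α-coefficients must tend to zero uniformly over the rows, its $\rho^*$-coefficients at some fixed lag must be uniformly less than one, and the sum of the variances in row $n$ must be $O(\sigma_n^2)$. We have verified these three for $\zeta_i-E\zeta_i$. Lindeberg's condition holds because the variables are bounded and $\sigma_n\to\infty$.

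By (4.4), it follows that

$$P(\theta_n\le y_n)\to P\big\{N(0,1)\le2tf(\theta|x_0)(v_df(x_0))^{1/2}\big\},$$

which is the assertion. □
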